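# Finding frequent items and large changes with quantum memory: passes versus space

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Count Sketch finds the $k$ most frequent of $m$ items, or the $k$ items that change most between two streams, with about $k+b$ counters. Here $b$ is the sum of squares of the remaining values, divided by the square of the $k$th value. We ask how much a quantum algorithm making $P\ge2$ passes can save. Our bounds are for worst-case inputs under an arbitrary envelope on the sorted values, provided $k\le m/2$ and the $k$th entry of the envelope is at least 16. For the largest changes, the space required is $\tilde\Theta(k+b/P^2)$ qubits. For the most frequent items of a single stream, it lies between $\tilde\Omega(k+b/P^3)$ and $\tilde O(k+b/P^2)$. With polylogarithmically many passes, the Count Sketch is therefore optimal up to logarithmic factors even among quantum algorithms. Up to such factors, we also determine the quantum communication complexity of approximating $L^\infty$ distance for every number of rounds, and we show that the Hamoudi–Magniez tradeoff for frequency moments with deletions is optimal.

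*Keywords:* Frequent items; Quantum streaming; Communication complexity; Lower bounds

## 1. Introduction

Charikar, Chen and Farach-Colton [5] studied two questions about a log of search queries: which queries are most popular, and which have changed most since the previous period? Their Count Sketch answers both, in space governed by the shape of the data. On Zipfian data with parameter $z\ge\frac12$ it needs little more room than the answer. For $z<\frac12$ its space is polynomial in the number of items.

Classically this cost cannot be avoided. Quantum memory, however, gives exponential savings for some streaming problems [4,12,21], and it makes extra passes more valuable for frequency problems [10,17]. For $\frac13\le z<\frac12$, the published lower bounds we know of do not exclude an algorithm with a few passes and polylogarithmically many qubits. We exclude it, and for the problem of changes we find the whole tradeoff between passes and space.

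We need some definitions. There are $m$ items, and the input has length at most $n$. For a single stream, let $\Delta_q$ be the number of occurrences of item $q$. For two streams $S_1,S_2$, let $\Delta_q$ be its count in $S_2$ minus its count in $S_1$; a pass reads $S_1$ and then $S_2$. Let $\Delta_{(1)}\ge\dots\ge\Delta_{(m)}$ be the sorted absolute values.

An *envelope* is a sequence of integers $w_1\ge\dots\ge w_m\ge0$ with $w_k>0$. The input *fits* it if $\Delta_{(q)}\le w_q$ for all $q$ and $\Delta_{(k)}\ge w_k/8$. Put
$$b=\frac{\sum_{q>k}w_q^2}{w_k^2}.$$

**Top**$(w,k)$

*Given:* One stream, in arbitrary order, that fits $w$.
*Output:* The $k$ items with the largest $\Delta_q$, with ties broken arbitrarily.

**MaxChange**$(w,k)$

*Given:* A pair of streams that fits $w$.
*Output:* The $k$ items with the largest $|\Delta_q|$, with ties broken arbitrarily.

An algorithm with space $s\ge1$ has a register of $s$ qubits. For each element read, and at the end of each stream, it applies a quantum channel that may depend on the element, the stream and the pass number. A final measurement gives the output, which must be correct with probability at least $\frac23$. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides factors polynomial in $\log(mn)$.

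Our results are as follows. In the first two, assume $k\le m/2$, $w_k\ge16$, $n\ge2mw_k$ and $P\ge2$.

- The $P$-pass space complexity of MaxChange$(w,k)$ is $\tilde\Theta(k+b/P^2)$.
- That of Top$(w,k)$ is $\tilde\Omega(k+b/P^3)$ and $\tilde O(k+b/P^2)$. We do not close this gap of a factor $P$.
- Let two parties hold $x,y\in\{0,\dots,B\}^N$, where $2\le B\le\sqrt N$. Distinguishing $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty=B$ with at most $r$ messages takes $N/(B^2r)+\sqrt N/B$ qubits, up to factors polylogarithmic in $N$.
- For fixed $p>2$, estimating $F_p=\sum_q|\Delta_q|^p$ within a factor $1\pm\frac12$ takes $\tilde\Omega(m^{1-2/p}/P^2)$ qubits with deletions, and $\tilde\Omega(m^{1-2/p}/P^3)$ without.

Section 2 reviews earlier work, and Section 3 gives the algorithm, which is the easy part. Sections 4 and 5 prove the two lower bounds by different methods. Section 6 applies them to envelopes, Zipfian distributions and moments, and Section 7 concludes.

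## 2. Background

The classical lower bounds come from two communication problems. The first is the $L^\infty$ problem above, which needs $\Omega(N/B^2)$ bits. Saks and Sun [19] proved this in a restricted model and Bar-Yossef et al. [3] in general. The second is $t$-party disjointness [1,3,9]. It shows that detecting an item of frequency $t$ among $N$ items of frequency at most one takes $\Omega(N/(t^2P))$ bits.

Montanaro [17] gave multi-pass quantum algorithms for $F_0$, $F_2$ and $F_\infty$. Hamoudi and Magniez [10] achieved $P^2s=\tilde O(m^{1-2/p})$ for the moments of order $p\ge3$, with deletions allowed. To our knowledge no matching lower bound was known.

The closest lower bounds are those of Jain, Radhakrishnan and Sen [11]. For the $L^\infty$ problem with $r$ rounds they obtain $\Omega(N/(r^3B^{r+1}))$, which becomes trivial after a constant number of rounds when $B$ is a power of $N$. Their bound for $t$-party disjointness gives $s=\Omega(N/(t^3P^3))$. This says nothing about $F_3$, or about Zipf parameters $z\ge\frac13$.

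For two-party disjointness, Razborov [18] proved $\Omega(\sqrt N)$, and Braverman, Garg, Ko, Mao and Touchette [22] proved $\tilde\Omega(N/r+r)$. That problem only separates values by a factor of two. Our concern is the sharp dependence on a large ratio $B$ or $t$.

Section 4 follows the plan of [22]: isolate one coordinate using Touchette's information cost [20], perturb its distribution, and compress many copies. What we add is a direct product bound derived from a Poincaré inequality, by allowing the rate of large changes to be a complex number. Poincaré inequalities were used for classical direct sums by Andoni, Jayram and Pătraşcu [2]. Polynomials with many forced zeros were used for direct products by Klauck, Špalek and de Wolf [14].

Section 5 starts from the input distribution of [3] and the local unitaries of [11]. As in Kamath, Price and Woodruff [13], the frequent item visits only a constant fraction of the players. We choose those players by Mandelbrot's fractal percolation [16] and show that this makes the errors add in squares.

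## 3. The algorithm

### 3.1. Intuition

A bucket of a Count Sketch is a sum over the stream. It can be computed in one pass, for a bucket index held in superposition, and erased in another. So we need not store all the buckets. We divide them into groups and run a quantum search in every group at once. Passes are used as oracle calls in the same way in [10,17].

### 3.2. Our algorithm

Choose a pairwise independent hash function from items to $G$ groups of $L$ buckets each. Independently, choose pairwise independent signs $\sigma(q)$.

We decode a bucket by bit tests, as in [6]. For each bit position of an item's name, form two counters. They sum $\sigma(q)\Delta_q$ over the items of the bucket that have a 0, respectively a 1, in that position. Choosing the counter of larger absolute value at each position spells out a name $q$. The *score* of the bucket is $|\Delta_q|$ if $q$ is an item that hashes to it, and $-1$ otherwise. All ties are broken by name.

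One pass computes the counters, a second computes the score, and two more erase them by subtraction. The Dürr–Høyer algorithm [8] finds the largest of $L$ scores with probability at least $\frac12$ using $O(\sqrt L)$ queries. A *trial* runs it in all groups in parallel and records the winning items with their exact values. We run $O(\log 2k)$ independent trials in parallel and output the best $k$ distinct items recorded.

**Theorem 1.** *For $P\ge2$, both Top$(w,k)$ and MaxChange$(w,k)$ can be solved in $P$ passes with $\tilde O(k+b/P^2)$ qubits.*

**Proof.** Take $L=\max(1,\lfloor cP^2\rfloor)$ for a small constant $c$. When $L=1$ there is no search and two passes suffice. Take $G=20k+\lceil c'b\log(2m)/L\rceil$ for a large constant $c'$.

Fix a top item $q$. Another top item lands in its group with probability at most $\frac1{20}$. The contribution of the remaining items to any counter of its bucket has second moment at most $bw_k^2/(GL)$. By Chebyshev's inequality and a union bound, all these contributions are below $w_k/16$ in absolute value, except with probability $\frac1{20}$.

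If neither failure occurs, the bucket decodes to $q$ and has the best score in its group. So each trial records $q$ with probability at least $0.45$, and all $k$ top items are recorded with probability at least $\frac23$. Each group uses polylogarithmically many qubits. □

## 4. A lower bound for the largest frequency change

### 4.1. Intuition

Suppose a short protocol detects one large change among many small ones. It then reveals very little about a typical item. This stays true if we give that item a small probability of changing by a lot. We can therefore compress many copies into a protocol that finds many large changes cheaply.

The success probability of the compressed protocol is a polynomial in the rate of large changes. It has a zero of high order at the origin. The noise from the small changes keeps it bounded on a complex disc. These two facts force it to be small.

### 4.2. Analysis

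Let $\nu_0,\nu_1$ be symmetric probability distributions on $\mathcal X\times\mathcal X$, where $\mathcal X$ is finite. Call a pair *near* if it is diagonal or in the support of $\nu_0$, and *far* if it is in the support of $\nu_1$. We assume that no pair is both, and that for some $\Lambda\ge1$,
$$\mathbf E_{\nu_1}(g(x)-g(y))^2\le\Lambda\,\mathbf E_{\nu_0}(g(x)-g(y))^2\qquad\text{for all }g:\mathcal X\to\mathbb R.\tag{1}$$

In the problem Gap$_N$, Alice has $x\in\mathcal X^N$ and Bob has $y\in\mathcal X^N$. They must reject if all pairs $(x_i,y_i)$ are near, and accept if one is far and the rest are near. Messages have fixed lengths, one party announces the answer, and any finite amount of prior entanglement is allowed.

View distributions on pairs as matrices. Let $\pi_i$ be the diagonal matrix of the marginal of $\nu_i$, and let $\pi=(\pi_0+\pi_1)/2$. Discard points where $\pi$ vanishes. Put $E_i=\pi_i-\nu_i$, and for complex $\zeta$ define
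$$\mu_\zeta=\pi-\frac19\Big(E_0+\frac{\zeta}{2\Lambda}E_1\Big).$$
For $\zeta\in[0,1]$ this is a probability distribution. Its restriction to far pairs is $\zeta\nu_1/(18\Lambda)$, and the rest of its mass is on near pairs.

**Lemma 1.** *If $|\zeta|\le1$, then $T_\zeta=\pi^{-1/2}\mu_\zeta\pi^{-1/2}$ has operator norm at most 1.*

**Proof.** The quadratic form of $E_i$ is $\frac12\mathbf E_{\nu_i}(g(x)-g(y))^2$. So the matrices $L_i=\pi^{-1/2}E_i\pi^{-1/2}$ satisfy $0\preceq L_0\preceq4I$ and, by (1), $0\preceq L_1\preceq\Lambda L_0$. Write $L_1=\Lambda L_0^{1/2}HL_0^{1/2}$ with $\|H\|\le1$. Then $T_\zeta=I-\frac19L_0^{1/2}(I+\zeta H/2)L_0^{1/2}$. With $u=L_0^{1/2}v$,
$$\|T_\zeta v\|^2\le\|v\|^2-\tfrac29\cdot\tfrac12\|u\|^2+\tfrac1{81}\cdot4\cdot\tfrac94\|u\|^2=\|v\|^2.\qquad\square$$

**Lemma 2.** *Suppose a protocol on $K$ pairs exchanges $D$ qubits and never accepts an input with fewer than $\kappa$ far pairs. For $0<a\le\frac14$, it accepts an input drawn from $\mu_a^{\otimes K}$ with probability at most $4^{4D\sqrt a-\kappa}$.*

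**Proof.** Let $F(x,y)$ be the acceptance probability, and let
$$f(\zeta)=\sum_{x,y}\mu_\zeta^{\otimes K}(x,y)F(x,y).$$
This polynomial takes values in $[0,1]$ on $[0,1]$. It is divisible by $\zeta^\kappa$, since each far pair contributes a factor $\zeta$.

We use the standard factorization of $F$ (see [15]). Purify the protocol and expand every transmitted qubit in the computational basis. The final state is $\sum_{c\in\{0,1\}^D}(A_c(x)\otimes B_c(y))\Phi$, where $\Phi$ is the shared state and all the operators are contractions. Hence $F(x,y)$ is a sum of $4^D$ terms $\langle u_x,v_y\rangle$ with $\|u_x\|,\|v_y\|\le1$. Each term contributes at most $\|T_\zeta^{\otimes K}\|$ to $|f(\zeta)|$. By Lemma 1, $|f|\le4^D$ on the unit disc.

Now consider $f(\xi^2)$ on the upper half of the unit disc. Its modulus is at most 1 on the diameter and at most $4^D$ on the arc. The harmonic measure of the arc at $\xi$ is
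$$\frac2\pi\arg\frac{1+\xi}{1-\xi}\le\frac4\pi\arcsin|\xi|\le2|\xi|,$$
where $\pi$ here denotes the number. The maximum principle for $\log|f(\xi^2)|$ gives $|f(\zeta)|\le4^{2D\sqrt{|\zeta|}}$ for $|\zeta|\le1$. Applying the maximum principle to $f(\zeta)/\zeta^\kappa$ on the disc of radius $4a$ gives $f(a)\le4^{-\kappa}4^{4D\sqrt a}$. □

Next consider a purified protocol on a single pair. While a message $\mathsf C$ is in transit, let $\mathsf A$ and $\mathsf B$ be everything Alice and Bob hold, including their inputs. Let $\phi_{xy}$ be the state on input $(x,y)$. For an input distribution $\mu$, adjoin a reference $\mathsf R$ and form $\sum_{x,y}\sqrt{\mu(x,y)}\,|x,y\rangle_{\mathsf R}\,\phi_{xy}$. Following [20], define the cost of the message as
$$\mathrm{cost}(\mu)=I(\mathsf R:\mathsf C\mid\mathsf B)=I(\mathsf R:\mathsf C\mid\mathsf A)=H(\mathsf C\mid\mathsf A)+H(\mathsf C\mid\mathsf B).\tag{2}$$
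The equalities hold because the state is pure, and the cost is nonnegative by strong subadditivity. The next two lemmas are versions of facts from [20,22].

**Lemma 3.** *Suppose Gap$_N$ has a protocol with $r$ messages, $C$ qubits and error $\varepsilon$. Then some $r$-message protocol distinguishes a single near pair from a far pair with error $\varepsilon$, and its costs under $\mu_0$ sum to at most $2C/N$.*

**Proof.** Run the protocol on $\mu_0^{\otimes N}$, with a reference $\mathsf R_i$ for each coordinate. For a message of $c$ qubits, the chain rule gives
$$\sum_iI(\mathsf R_i:\mathsf C\mid\mathsf B\mathsf R_{<i})=I(\mathsf R:\mathsf C\mid\mathsf B)\le2c.$$
Choose $i$ whose terms, summed over all messages, are at most $2C/N$. Place the given pair in coordinate $i$. Supply the other coordinates as prior entanglement, giving $\mathsf R_{<i}$ to Bob and $\mathsf R_{>i}$ to Alice. Those coordinates are always near, so the error is at most $\varepsilon$. The costs are exactly the chosen terms. □

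Let $H_2$ be the binary entropy function.

**Lemma 4.** *Let $a\in[0,1]$ and $\varepsilon=a/(18\Lambda)$. For each message,*
$$\mathrm{cost}(\mu_a)\le\mathrm{cost}(\mu_0)+2H_2(\varepsilon)+4\varepsilon\log|\mathcal X|.$$

**Proof.** The state of $\mathsf{ACB}$ is linear in $\mu$. Conditional entropy is concave, and on a mixture it exceeds its average by at most the entropy of the mixing weights. By (2), the cost is concave and exceeds its average by at most twice that entropy. A point mass has cost zero, so $\mathrm{cost}(\nu_1)\le4\log|\mathcal X|$.

There is a distribution $\mu'$ with $\mu_a=(1-\varepsilon)\mu'+\varepsilon\nu_1$ and $\mu_0=(1-\varepsilon)\mu'+\varepsilon\pi_1$. The second identity gives $(1-\varepsilon)\,\mathrm{cost}(\mu')\le\mathrm{cost}(\mu_0)$. The first then gives the claim. □

We also use the state redistribution theorem of Devetak and Yard [7]. Take $K$ copies of a finite-dimensional pure state on $\mathsf{ACBR}$, with $\mathsf{AC}$ held by the sender and $\mathsf B$ by the receiver. Using prior entanglement and $K(\frac12I(\mathsf R:\mathsf C\mid\mathsf B)+o(1))$ qubits of communication, they can move all copies of $\mathsf C$ to the receiver. The trace distance error on the joint state, including the references, tends to zero as $K\to\infty$.

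**Theorem 2.** *Under (1), every $r$-message quantum protocol for Gap$_N$ with error $\frac13$ exchanges*
$$\Omega\Big(\frac{N}{\Lambda r\ell^2}\Big)\text{ qubits},\qquad\text{where }\ell=\log(2\Lambda r|\mathcal X|).$$

**Proof.** Let the protocol use $C$ qubits. Set $\sqrt a=c/(r\ell)$ for a small constant $c$, and set $\varepsilon=a/(18\Lambda)$. Parallel repetition lowers the error to $\varepsilon$ with $r$ messages and $C'=O(C\ell)$ qubits. Apply Lemma 3.

Run $K$ copies of the resulting protocol on $\mu_a^{\otimes K}$, and replace each of the $r$ rounds by state redistribution. All other parameters stay fixed as $K\to\infty$. The $r$ errors add. Measuring the references shows that the joint distribution of inputs and outputs is within $o(1)$ of that for independent copies. So with probability $1-o(1)$, at most $3\varepsilon K$ copies accept, and at least $\kappa=\lceil\varepsilon K/2\rceil$ of those are far.

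The parties now verify this, using separately kept copies of their classical inputs. The party holding the outputs rejects if more than $3\varepsilon K$ copies accepted. Otherwise it sends their positions and its own symbols there. The other party accepts if at least $\kappa$ of these pairs are far.

On no input does this protocol accept with fewer than $\kappa$ far pairs. By Lemma 4, it uses $D$ qubits, where
$$\frac DK\le\frac{C'}N+O\Big(r\varepsilon\log\frac{|\mathcal X|}\varepsilon\Big)+o(1).$$
It accepts $\mu_a^{\otimes K}$ with probability $1-o(1)$, so Lemma 2 gives
$$\frac DK\ge\frac{\varepsilon}{8\sqrt a}-o(1)=\frac{\sqrt a}{144\Lambda}-o(1).$$
The middle term of the upper bound is $O(c\log(1/c))\sqrt a/\Lambda$. For small $c$ we conclude that $C'/N\ge\sqrt a/(288\Lambda)$. □

**Corollary 1.** *Let $2\le B\le\sqrt N$ and $x,y\in\{0,\dots,B\}^N$. Up to factors polylogarithmic in $N$, the quantum communication needed to distinguish $\|x-y\|_\infty\le1$ from $\|x-y\|_\infty=B$ with at most $r$ messages is $N/(B^2r)+\sqrt N/B$.*

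**Proof.** Let $\nu_0$ be uniform on ordered pairs of adjacent integers, and let $\nu_1$ be uniform on $(0,B)$ and $(B,0)$. By Cauchy–Schwarz, (1) holds with $\Lambda=B^2$. Theorem 2 gives the first term. It also gives the second, because a $C$-qubit protocol has at most $C$ nonempty messages.

For the upper bound with $r<4$, Alice sends a classical Count Sketch. Otherwise simulate Theorem 1 with $k=1$, $w=(B,1,\dots,1)$ and $P=\min(\lfloor r/2\rfloor,\lceil\sqrt N/B\rceil+1)$. This handles inputs in which just one coordinate differs by more than 1.

For general inputs, run it in parallel on random subsets of the coordinates, a constant number at each density $1,\frac12,\frac14,\dots,2^{-\lceil\log N\rceil}$. For the subsets of density $2^{-i}$, size the sketch to find a difference of at least 2 among $O(N2^{-i})$ differences of at most 1, and omit this run if $2^i<B^2$. These runs succeed if at least $B^2$ coordinates differ by more than 1.

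The same idea covers the intermediate cases. Group the nonzero differences into dyadic classes, and let the class with the largest sum of squares contain $M$ differences of size $\Theta(d)$. If $Md^2\le N$, then $\|x-y\|_2^2=O(N\log 2B)$. The algorithm of Section 3, whose analysis uses only the ratio $b$, then finds a difference of size $B$ with $b=\tilde O(N/B^2)$. If $Md^2>N$, then, with $d$ the lower end of the class, $d\ge2$. At density about $1/M$, with constant probability the subset contains a member of this class and has sum of squares $O(d^2\log2B)$. A sketch with $b=\tilde O(1)$ then finds a difference of at least 2.

Thus it suffices to use $b=\tilde O(N/B^2)$ at every density. A last message checks whether any reported coordinate differs by more than 1. □

## 5. A lower bound for a single stream

### 5.1. Intuition

Without deletions, a frequent item can only be hidden by spreading it over many parts of the stream. Cut the stream into $t$ blocks. Inserting the item into one block can be imitated, with a small error, by an operation on the environment of that block. The argument of [11] adds up $t$ such errors. To match the Count Sketch, the total must grow like $\sqrt t$.

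We combine two facts. First, an interval of $2^h$ blocks can imitate an insertion with squared error $2^h$ times smaller than one block can. So we correct the imitation at every scale. Second, suppose every dyadic interval omits the item with a small probability. The averaged evolution over an interval then loses norm whenever it moves a vector. There is only one unit of norm to lose, and this limits how far the errors can reinforce each other.

### 5.2. Analysis

Let $t=2^J\ge4$. In the problem Spike$(N,t)$ there are $t$ blocks, each a subset of $[N]$. We must reject if every item lies in at most one block. We must accept if one item lies in at least $t/2$ blocks and every other item lies in at most one. In each of $P$ passes the blocks act in order on an $s$-qubit memory, by arbitrary channels depending on their contents.

Purify the algorithm. Block $j$ has a register $\mathsf E_j$ containing its $N$ input bits and its ancillas for all passes. It acts on $\mathsf E_j$ and the memory by unitaries that use the input bits only as controls. The initial state is a product state.

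Give each item an independent, uniformly random *owner* block. Set its bit to $(|0\rangle+|1\rangle)/\sqrt2$ in that block and to 0 in the others. Choose a uniformly random item $q$. For $A\subseteq[t]$, let $\psi_A$ be the initial state with the bits of $q$ reset to 1 in the blocks of $A$ and to 0 elsewhere. Put $\Psi=\psi_\emptyset$ and $\psi_j=\psi_{\{j\}}$.

The same unitaries act on all these states, so we keep the states fixed and pull operators back to time zero. For an interval $I$ of blocks, let $\mathcal A_I^\tau$ be the pulled-back algebra of operators on $\mathsf E_I=\bigotimes_{j\in I}\mathsf E_j$ after $\tau$ passes. For fixed $\tau$, the algebras of disjoint intervals commute. Moreover,
$$\mathcal A_I^\tau\text{ commutes with }\mathcal A_{I'}^{\tau-1}\text{ whenever }I\text{ lies to the left of }I'.\tag{3}$$
Indeed, at a moment of pass $\tau$ when the memory is between the two intervals, these algebras act on $\mathsf E_I$ and $\mathsf E_{I'}$ respectively.

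Let $I_h(j)$ be the dyadic interval of *level* $h$, that is, of length $2^h$, containing $j$. Put $Z=4Pst^2/N$.

**Lemma 5.** *For $0\le\tau\le P$ and $0\le h\le J$ there are unitaries $U_{j,h}^\tau\in\mathcal A^\tau_{I_h(j)}$, depending on $q$ and the owners, such that*
$$\mathbf E\sum_j\|U^\tau_{j,h}\Psi-\psi_j\|^2\le2^{-h}Z.$$
*For $\tau=0$ we may take $U^0_{j,h}$ to be the flip of the bit of $q$ in block $j$.*

**Proof.** The case $\tau=0$ is immediate. Otherwise fix the owners and an interval $I$, and run the algorithm without resetting any item. Let $\mathsf O$ be everything outside $\mathsf E_I$ after $\tau$ passes. The memory has crossed the boundary of $I$ at most $2P$ times, so $H(\mathsf O)\le2Ps$.

Measure the bits $X_q$ of the items owned in $I$. They are independent, so $\sum_qI(X_q:\mathsf O)\le2Ps$. If $q$ has owner $j$, conditioning on $X_q$ gives the runs started from $\Psi$ and $\psi_j$. The root fidelity $F$ of their states on $\mathsf O$ satisfies $1-F\le I(X_q:\mathsf O)$ [11, Lemma 2]. By Uhlmann's theorem,
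$$\beta(q,j)^2:=\min_{U\in\mathcal A_I^\tau\text{ unitary}}\|U\Psi-\psi_j\|^2=2(1-F).$$
Thus the sum of $\beta(q,\mathrm{owner}(q))^2$ over items owned in $I$ is at most $4Ps$.

The quantity $\beta(q,j)$ does not depend on the owner of $q$. Averaging over the owners and over $q$ gives $\mathbf E\sum_{j\in I}\beta(q,j)^2\le4Pst/N$. Now sum over the $t/2^h$ intervals of level $h$. □

Put $\eta=1/(8(J+1))$ and $\theta=1-\eta$. For a contraction $T$, define
$$\mathrm{lazy}(T)=\eta\,\mathrm{Id}+\theta T,\qquad\mathrm{loss}_T(\phi)=\|\phi\|^2-\|T\phi\|^2.$$
Expanding the square gives
$$\mathrm{loss}_{\mathrm{lazy}(T)}(\phi)=\theta\,\mathrm{loss}_T(\phi)+\eta\theta\|\phi-T\phi\|^2.\tag{4}$$
In particular, every operator $T$ of the form $\mathrm{lazy}(\cdot)$ satisfies
$$\|\phi-T\phi\|^2\le\mathrm{loss}_T(\phi)/\eta.\tag{5}$$
Say that $T$ has *drift* $v$ and *error* $e$ if, for all $\phi$,
$$|\langle\Psi,\phi-T\phi\rangle-\langle v,\phi\rangle|\le e\sqrt{\mathrm{loss}_T(\phi)/\eta}.$$

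**Lemma 6.** *(a) If a unitary $V$ maps $\Psi+y$ to $\Psi+y'$, then $\mathrm{lazy}(V)$ has drift $\theta(y'-y)$ and error $\|y'\|$.*

*(b) Let $T_1,\dots,T_c$, with $c\le6$, be lazy operators with drifts $v_i$ and errors $e_i$. Then $\mathrm{lazy}(T_c\cdots T_1)$ has drift $\theta\sum_iv_i$ and error $(\sum_ie_i^2)^{1/2}+3\sum_i\|v_i\|$.*

**Proof.** (a) The hypothesis gives $(\mathrm{Id}-V^\dagger)\Psi=y'-y-(\mathrm{Id}-V^\dagger)y'$. Hence, for $T=\mathrm{lazy}(V)$,
$$\langle\Psi,\phi-T\phi\rangle=\theta\langle y'-y,\phi\rangle-\langle y',\phi-T\phi\rangle.$$
Apply (5).

(b) Let $T=T_c\cdots T_1$, $\phi_0=\phi$ and $\phi_i=T_i\phi_{i-1}$. The losses $\mathrm{loss}_{T_i}(\phi_{i-1})$ sum to $\mathrm{loss}_T(\phi)$. By telescoping and Cauchy–Schwarz,
$$\Big|\langle\Psi,\phi-T\phi\rangle-\sum_i\langle v_i,\phi_{i-1}\rangle\Big|\le\Big(\sum_ie_i^2\Big)^{1/2}\sqrt{\mathrm{loss}_T(\phi)/\eta}.$$
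By (5), $\|\phi_{i-1}-\phi\|\le\sqrt{5\,\mathrm{loss}_T(\phi)/\eta}$. So $T$ has drift $\sum_iv_i$ and the stated error. Passing to $\mathrm{lazy}(T)$ multiplies $\phi-T\phi$ by $\theta$, and (4) shows that the error does not increase. □

We now choose the blocks that contain $q$. Let every dyadic interval, including single blocks, *die* independently with probability $\eta$. Let $A$ be the set of blocks lying in no dead interval. Then $\mathbf E(t-|A|)\le t/8$, so
$$\Pr[|A|\ge t/2]\ge\tfrac34.\tag{6}$$

For each $\tau$ we build an operator that imitates inserting $q$ into all of $A$. We suppress the superscript $\tau$, and write $Q',Q''$ for the left and right halves of a dyadic interval $Q$. Put $D_{j,h}=U_{j,0}^\dagger U_{j,h}$. For $1\le h\le J$ and intervals $Q$ of level less than $h$, define
$$R_{\{j\},h}=\mathrm{lazy}(D_{j,h}D_{j,h-1}^\dagger),\qquad R_{Q,h}=\mathrm{lazy}(R_{Q',h}R_{Q'',h}).$$
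These operators do not depend on the deaths. If $Q$ dies, put $G_Q=\mathrm{Id}$. Otherwise put
$$G_{\{j\}}=U_{j,0},\qquad G_Q=G_{Q'}G_{Q''}R_{Q',h}R_{Q'',h}\quad\text{for }Q\text{ of level }h\ge1.$$
Each $G_Q^\tau$ is a contraction in $\mathcal A_Q^\tau$. Write $G^\tau=G^\tau_{[t]}$, using the same deaths for every $\tau$. At $\tau=0$ every $R$ is the identity, so $G^0\Psi=\psi_A$.

**Lemma 7.** *For $1\le\tau\le P$, we have $\mathbf E\|G^\tau\Psi-G^{\tau-1}\Psi\|^2=O(J^3Z)$.*

**Proof.** Write $+$ for $\tau$ and $-$ for $\tau-1$. Fix $q$ and the owners. Let $T_Q$ be the average of $(G_Q^+)^\dagger G_Q^-$ over the deaths, and put $\delta=1-\mathrm{Re}\langle\Psi,T_{[t]}\Psi\rangle$. Since the $G$'s are contractions, the expectation in the lemma is at most $2\,\mathbf E\delta$.

By (3), $(G^+_{Q'})^\dagger$ commutes with $G^-_{Q''}$. The deaths in the two halves are independent. Therefore
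$$T_{\{j\}}=\mathrm{lazy}\big((U^+_{j,0})^\dagger U^-_{j,0}\big),$$
$$T_Q=\mathrm{lazy}\big((R^+_{Q'',h})^\dagger(R^+_{Q',h})^\dagger\,T_{Q''}T_{Q'}\,R^-_{Q',h}R^-_{Q'',h}\big).$$
Expanding these recursions expresses $T_{[t]}$ as a tree in which each node has at most six children. The nodes of level $i$ are $T_Q$, $R^-_{Q,h}$ and $(R^+_{Q,h})^\dagger$, for $Q$ of level $i$ and $i<h\le J$.

For either sign, define
$$y_{j,h}=D_{j,h}\Psi-\Psi,\qquad y_{j,*}=U_{j,0}^\dagger\psi_j-\Psi.$$
Then $y_{j,0}=0$, and Lemma 5 says that
$$\mathbf E\sum_j\|y_{j,*}-y_{j,h}\|^2\le2^{-h}Z.\tag{7}$$
The unitary $D_{j,h}D^\dagger_{j,h-1}$ maps $\Psi+y_{j,h-1}$ to $\Psi+y_{j,h}$, and its adjoint maps back. The unitary $(U^+_{j,0})^\dagger U^-_{j,0}$ maps $\Psi+y^-_{j,*}$ to $\Psi+y^+_{j,*}$. By Lemma 6 and induction, the drifts at level $i$ are
$$\begin{aligned}
R^-_{Q,h}:&\quad\theta^{i+1}\sum_{j\in Q}(y^-_{j,h}-y^-_{j,h-1}),\\
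(R^+_{Q,h})^\dagger:&\quad-\theta^{i+1}\sum_{j\in Q}(y^+_{j,h}-y^+_{j,h-1}),\\
T_Q:&\quad\theta^{i+1}\sum_{j\in Q}\big[(y^+_{j,*}-y^+_{j,i})-(y^-_{j,*}-y^-_{j,i})\big].
\end{aligned}$$

Let $V_i^2$ be the sum of the squared norms of the drifts at level $i$, and let $W_i^2$ be the sum of the squared errors. Each drift is a sum of $2^i$ vectors. By Cauchy–Schwarz and (7),
$$\mathbf EV_i^2=O\Big(2^i\sum_{h\ge i}2^{-h}Z\Big)=O(Z).$$
Lemma 6(a) and (7) give $\mathbf EW_0^2=O(JZ)$. Lemma 6(b) and the triangle inequality give $W_{i+1}\le W_i+3\sqrt6\,V_i$. So the error $e=W_J$ of the root satisfies $\mathbf Ee^2=O(J^2Z)$.

Let $v$ be the drift of the root. Each $\Psi+y$ above is a unit vector, so $\mathrm{Re}\langle y,\Psi\rangle=-\|y\|^2/2$. By (7), $\mathbf E|\mathrm{Re}\langle v,\Psi\rangle|=O(Z)$.

Finally take $\phi=\Psi$ in the definition of drift. The loss of $T_{[t]}$ at $\Psi$ is at most $2\delta$, so
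$$\delta\le|\mathrm{Re}\langle v,\Psi\rangle|+e\sqrt{2\delta/\eta}.$$
It follows that $\delta\le2|\mathrm{Re}\langle v,\Psi\rangle|+2e^2/\eta$, and $\mathbf E\delta=O(J^3Z)$. □

**Theorem 3.** *Every $P$-pass quantum algorithm for Spike$(N,t)$ with error $\frac13$ has*
$$s=\Omega\Big(\frac N{t^2P^3\log^3t}\Big).$$

**Proof.** By Lemma 7 and the triangle inequality, $\mathbf E\|\psi_A-G^P\Psi\|^2=O(P^2J^3Z)$.

Let $M$ be the square root of the accepting measurement operator, pulled back to time zero. It acts on the final memory, so it commutes with $G^P$. Every input in the superposition $\Psi$ must be rejected, so $\|MG^P\Psi\|\le\|M\Psi\|\le\sqrt{1/3}$.

If $|A|\ge t/2$, every input in $\psi_A$ must be accepted, so $\|M\psi_A\|\ge\sqrt{2/3}$. By (6), $\mathbf E\|\psi_A-G^P\Psi\|^2=\Omega(1)$. Substituting $Z=4Pst^2/N$ finishes the proof. □

## 6. The space bounds

**Theorem 4.** *Let $k\le m/2$, $w_k\ge16$ and $n\ge2mw_k$. For every $P\ge1$, a $P$-pass quantum algorithm needs $\tilde\Omega(k+b/P^2)$ qubits for MaxChange$(w,k)$ and $\tilde\Omega(k+b/P^3)$ qubits for Top$(w,k)$. This holds even if it may output any $k$ items with $|\Delta_q|>\Delta_{(k)}/2$.*

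**Proof.** Give a uniformly random set of $k$ items the value $w_k$, and all other items the value zero. A measurement of $s$ qubits recovers the set with probability at most $2^s/\binom mk\le2^{s-k}$. So $s=\Omega(k)$. We may now assume $P^2\le b$, and in particular $P\le m$.

Choose $N\in[1,m-k]$ to maximize $Nw_{k+N}^2$. Then $\sum_{q>k}w_q^2=O(Nw_{k+N}^2\log m)$. Put
$$d=\min(w_{k+N},\lfloor w_k/16\rfloor),\qquad B=\lfloor w_k/d\rfloor.$$
We have $B\ge16$ and $d\ge w_{k+N}/32$, so $N/B^2=\Omega(b/\log m)$. In both reductions, $k-1$ fixed extra items are given absolute value $w_k$.

For MaxChange, take Gap$_N$ with the distributions from Corollary 1, so that $\Lambda=B^2$. Alice puts $dx_i$ copies of item $i$ in $S_1$, and Bob puts $dy_i$ copies in $S_2$. If there is a far pair, the input fits $w$, and the only valid output is that item together with the extra items. Simulating the algorithm takes $2P-1$ messages of $s$ qubits. One more message of $O(\log mn)$ bits checks the reported item. Theorem 2 gives $s=\tilde\Omega(b/P^2)$.

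For Top, let $t$ be the largest power of two not exceeding $B$. Take an instance of Spike$(N,t)$ and repeat each element $d$ times. In an accepting instance the special item has frequency between $w_k/4$ and $w_k$, and at least $8d$. The other items of the instance have frequency at most $d$. So the input fits $w$, and the special item must be reported. One more pass checks its frequency. Theorem 3 gives $s=\tilde\Omega(b/P^3)$. □

### 6.1. Analysis for Zipfian distributions

Fix $z>0$ and take the envelope $w_q=\lfloor c/q^z\rfloor$, with $c\ge16m^z$ and $k\le m/2$. As computed in [5], $b=\Theta(m^{1-2z}k^{2z})$ for $z<\frac12$, and $b=\tilde O(k)$ otherwise. Table 1 follows from Theorems 1 and 4.

**Table 1.** Space under a Zipfian envelope for $P\ge2$ passes, omitting logarithmic factors.

| Zipf parameter | Count Sketch | Quantum MaxChange (tight) and Top (upper bound) | Quantum Top (lower bound) |
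|---|---|---|---|
| $z<\frac12$ | $m^{1-2z}k^{2z}$ | $k+m^{1-2z}k^{2z}/P^2$ | $k+m^{1-2z}k^{2z}/P^3$ |
| $z\ge\frac12$ | $k$ | $k$ | $k$ |

With polylogarithmically many passes, the threshold $z=\frac12$ thus survives quantum memory for both problems. Below it, solving MaxChange with $\tilde O(k)$ qubits takes $\tilde\Theta((m/k)^{1/2-z})$ passes.

### 6.2. Frequency moments

**Corollary 2.** *Fix $p>2$. On streams of length polynomial in $m$, estimating $F_p$ within a factor $1\pm\frac12$ in $P$ passes requires $\tilde\Omega(m^{1-2/p}/P^2)$ qubits if deletions are allowed. It requires $\tilde\Omega(m^{1-2/p}/P^3)$ qubits on insertion-only streams in worst-case order.*

**Proof.** Use the two problems above with $N=m$. Choose $B$, respectively $t/2$, between $(4m)^{1/p}$ and twice that value. Rejecting instances have $F_p\le m$, and accepting instances have $F_p\ge4m$. Apply Theorems 2 and 3. □

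The first bound matches the algorithm of [10] for the orders $p\ge3$ treated there.

## 7. Conclusions

The sum of squares in the analysis of the Count Sketch also governs quantum algorithms. For finding the largest changes, quantum search over its buckets is optimal up to logarithmic factors, for every number of passes $P\ge2$.

For a single stream, the dependence on $P$ remains between $P^{-2}$ and $P^{-3}$. The compression step of Section 4 is specific to two parties, while Section 5 charges each pass for the information exchanged in all passes. Our lower bounds for a single stream also rely on a carefully chosen order, and they make no claim about randomly ordered streams.
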